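# Split Frank-Wolfe Plug-in Classifiers Can Converge Logarithmically Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

Tavker, Ramaswamy and Narasimhan (2020) state that their Split Bayes-Frank-Wolfe algorithm solves convex constrained classification problems to accuracy $\epsilon$ with $O(1/\epsilon^2)$ plug-in calls. We show that this guarantee is false. We construct one binary problem that meets their assumptions and defeats every value of the two hyper-parameters: with exact oracles, the error after $T$ calls is $\Omega(1/(\log T\log\log T))$ for infinitely many $T$. We then determine the worst-case rate for linear objectives when the penalty is fixed and the coupled step sizes decay as $t^{-a}$. With exact oracles, it is $\Theta(1/\log T)$ for the published choice $a=1$ and $\Theta(T^{-\min\{a/2,\,1-a\}})$ for $0<a<1$, already in dimension 12. The best of these schedules therefore needs $\Theta(1/\epsilon^3)$ calls. From a feasible start the algorithm is still consistent, and taking $a=1/2$ and averaging the iterates recovers $O(1/\epsilon^2)$ calls.

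## 1 Introduction

Many fairness and coverage requirements are convex constraints on a classifier's confusion matrix. One way to meet them is to mix plug-in classifiers, each of which minimizes a linear cost. The COCO method of Narasimhan (2018) [2] does so with $O(1/\epsilon^3)$ plug-in calls. Tavker et al. (2020) [1] proposed the single-loop Split Bayes-Frank-Wolfe (SBFW) algorithm, stated a bound of $O(1/\epsilon^2)$ calls, and asked about lower bounds. This paper determines how fast SBFW can be guaranteed to converge.

Two effects limit it. First, its multipliers move at a speed proportional to the constraint violation. If few instances lie near the optimal threshold, a wrong threshold causes only a small violation and is corrected slowly. With steps of order $1/t$, a violation of $\epsilon$ moves the multipliers by only about $\epsilon\log T$ in $T$ iterations. Second, larger steps can sustain an oscillation whose amplitude is the square root of the step size.

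The guarantee in [1] lets both the hyper-parameters and the constants depend on the problem. Refuting it requires a single problem that is slow for all hyper-parameters, including those tuned to send the multipliers straight to their optimum. We obtain such a problem by a dimension count.

**Contributions.** (i) We give a binary problem with five coverage constraints on which SBFW has no polynomial rate, whatever its two hyper-parameters (Section 3.1). (ii) We prove lower bounds in constant dimension for coupled power-law step sizes with a fixed penalty (Section 3.2). (iii) We prove upper bounds that match them for linear objectives, restore consistency, and give a variant with the rate stated in [1] (Section 4). The lower bounds concern SBFW with these schedules, and not all plug-in methods.

**Related Work.** SBFW adapts the augmented Lagrangian method of Gidel et al. (2018) [3], and its analysis uses their dual error bound. Yurtsever et al. (2019) [5] observed that the constant in this bound can be arbitrarily small. We show that it need not exist. The journal version [4] of [1] restates the $O(1/\epsilon^2)$ rate and adds other algorithms, which our results do not affect. Other conditional gradient methods also attain $O(1/\epsilon^2)$, using a growing penalty [5] or constraint extrapolation [6]. With a bounded penalty, Silveti-Falls et al. [7] prove convergence and subsequential rates.

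The usual Frank-Wolfe lower bound [9] needs a dimension that grows with $T$, whereas ours do not. Our use of widely separated scales resembles classical slow-rate constructions in pattern recognition [10, Chapter 7]. Our upper bounds use the gap function of Hong and Luo [8] and the descent argument of [3], with concavity replacing the error bound. The averaging argument is standard.

## 2 Preliminaries and Background

**Learning problem.** Fix sufficient statistics $\sigma:\mathcal X\times[n]\times[n]\to[0,1]^d$. A randomized classifier $h$ has confusion vector $C[h]=\mathbf E\,\sigma(X,Y,\widehat Y)$, where $\widehat Y\sim h(X)$. Let $\mathcal C$ be the set of all such vectors, and let $\mathcal F=\{u\in[0,1]^d:\phi_k(u)\le0\ \forall k\}$. Put $\psi^*=\min_{\mathcal C\cap\mathcal F}\psi$ and

$$\operatorname{err}(h)=\max\Big\{0,\ \psi(C[h])-\psi^*,\ \max_k\phi_k(C[h])\Big\}.$$

We call a problem *regular* if $\psi$ and the $\phi_k$ are convex and $L$-Lipschitz, $\psi$ is $\beta$-smooth, and $\mathcal C\cap\mathcal F$ contains a ball of radius $r>0$. These are the assumptions of [1, Appendix A.1.1].

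**The algorithm.** SBFW starts from a classifier $h_0$, with $u_0=v_0=C[h_0]$ and $w_0=0$. Write $z_t=u_t-v_t$ and $y_t=w_t+\lambda z_t$. Step $t$ is as follows.

1. Call the plug-in routine with cost $\nabla\psi(u_{t-1})+y_{t-1}$. It returns a classifier $g_t$ and an estimate $\tilde u_t$ of $C[g_t]$.
2. Let $\tilde v_t$ be an extreme point of $\mathcal F$ minimizing $\langle\nabla\psi(v_{t-1})-y_{t-1},\cdot\rangle$.
3. Set $(u_t,v_t,h_t)=(1-\gamma_t)(u_{t-1},v_{t-1},h_{t-1})+\gamma_t(\tilde u_t,\tilde v_t,g_t)$.
4. Set $w_t=w_{t-1}+\eta_tz_t$.

The output $\widehat h_T$ is the $h_t$ with the smallest $\|z_t\|$ among $T/2<t\le T$.

**Step sizes.** The hyper-parameters are $\lambda>0$, $c>0$ and $a\in(0,1]$. They do not depend on $T$. We set

$$\gamma_t=\min\{1,ct^{-a}\},\qquad \eta_t=\tfrac{\lambda c}{4}\max\{1,t+\iota\}^{-a},\qquad \Gamma_t=\sum_{i\le t}\gamma_i .$$

The published schedule is $a=1$, and its step-size parameter is $\lambda c/4$. The shift $\iota\in\{-1,0,1\}$ covers the different indexings in the algorithm and the appendix of [1]. The truncations make the first steps well defined. We have $\Gamma_t=c\log t+O(1)$ for $a=1$ and $\Gamma_t=\Theta(t^{1-a})$ otherwise.

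**Oracles.** A run is *exact* if each $g_t$ is a deterministic Bayes classifier for its cost and $\tilde u_t=C[g_t]$. Ties may be broken arbitrarily. The plug-in routine is *$\rho$-approximate* if, for every cost $\ell$, it returns $g$ and $\tilde u\in[0,1]^d$ with

$$\langle\ell,C[g]\rangle\le\min_{u\in\mathcal C}\langle\ell,u\rangle+\rho\|\ell\|,\qquad\|\tilde u-C[g]\|\le\rho .$$

## 3 Lower Bounds

### 3.1 One Problem for All Hyper-parameters

Consider binary classification with five equally likely groups. The task is to minimize the 0-1 error while labeling at most half of each group positive. The confusion vector consists of the error and the five group coverages, so $d=6$.

**Theorem 1.** *There are a distribution for which this problem is regular and a sequence $\epsilon_m\downarrow0$ with the following property. For every $(\lambda,c,a)$ and all sufficiently large $m$, every exact run from any $h_0$ satisfies*

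$$\operatorname{err}(h_t)\ge\frac{\epsilon_m}{32}\qquad\text{whenever}\qquad2\log\frac1{\epsilon_m}\le\Gamma_t\le\frac1{\epsilon_m\log(1/\epsilon_m)} .$$

For $a=1$, the output thus has error at least $\epsilon_m/32$ after $T=\lfloor\exp(1/(2c\epsilon_m\log(1/\epsilon_m)))\rfloor$ calls. For these $T$, the error is $\Omega(1/(\log T\log\log T))$.

The proof places the five optimal thresholds in a nested sequence of cubes. Inside each cube the violation is so small that the multipliers almost stop. Over a compact range of hyper-parameters, the possible stopping points lie near a four-dimensional subset of $\mathbb R^5$. We choose the next cube away from that subset.

**Corollary 2.** *Theorem 3 of [1] fails on this problem for every choice of its penalty and step-size parameter, even if the class-probability model is exact.*

**Remark (The faulty step).** The proof in [1] invokes [3, Theorem 1]. That result asserts that, over any compact convex domain satisfying Slater's condition, the augmented dual gap grows at least quadratically near the dual solutions. To see that this fails, minimize $x_2$ over $\{|x_1|^{4/3}\le x_2\le1\}$ subject to $x_1=0$. The augmented dual is

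$$\xi(w)=\min_{|x|\le1}\big(|x|^{4/3}+wx+\tfrac\lambda2x^2\big).$$

Its only maximizer is $0$, yet $\xi(0)-\xi(w)\le27w^4/256$. This example does not bear on the results of [3] for polytopes.

### 3.2 Lower Bounds at Every Horizon

In the next result, the problem may depend on $T$ and on the hyper-parameters, but its regularity constants do not.

**Theorem 3.** *There is an absolute constant $r_0>0$ such that the following holds. Fix $(\lambda,c,a)$. For every large $T$, there are regular problems with linear $\psi$, $L\le4$ and $r\ge r_0$ on which every exact run satisfies, for all $t\in(T/2,T]$:*

*(a) $\operatorname{err}(h_t)=\Omega(1/\Gamma_T)$, for a problem with $n=2$ and $d=2$;*

*(b) if $a<1$, $\operatorname{err}(h_t)=\Omega(\sqrt{\gamma_T})$, for a problem with $n=31$ and $d=12$.*

For part (b), we use the step-to-step fluctuations of the iterate, which have size $\gamma_T$, to store the state of a finite automaton. The automaton drives two other coordinates around a cycle of size $\sqrt{\gamma_T}$.

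## 4 Consistency Results

Let $b_t=1/\Gamma_t+\sqrt{\gamma_t}+\sqrt\rho$.

**Theorem 4.** *Consider a regular problem and a $\rho$-approximate plug-in routine. Suppose that $h_0$ is feasible or that $c\ge1$. With constants depending only on $(d,L,\beta,r,\lambda,c,a)$:*

*(i) Every iterate satisfies $\operatorname{err}(h_t)=O(\sqrt{b_t})$.*

*(ii) If $a<1$, then $\operatorname{err}(\widehat h_T)=O(T^{a-1}+T^{-a/2}+\sqrt\rho)$.*

*(iii) If $a=1$, $\psi$ is linear and $\rho=0$, then $\operatorname{err}(h_t)=O(1/\log t)$.*

*(iv) If $a<1$, the $\eta_t$-weighted average $\bar h_T$ of the $h_t$ over $T/2<t\le T$ satisfies $\operatorname{err}(\bar h_T)=O(T^{a-1}+T^{-a}+\rho)$.*

Theorems 3 and 4 together give the exact rates.

**Corollary 5.** *Fix $(\lambda,c,a)$. Over regular problems with linear $\psi$, $d\le12$, $L\le4$ and $r\ge r_0$, and over exact runs from feasible starts, the worst-case error of $\widehat h_T$ is*

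$$\Theta(1/\log T)\quad\text{if }a=1,\qquad\qquad\Theta\big(T^{-\min\{a/2,\,1-a\}}\big)\quad\text{if }0<a<1 .$$

**Remark (Consistency).** If the class-probability estimator is $L_1$-consistent, the plug-in routine is $\rho$-approximate with $\rho\to0$ in probability [1, Corollary 7]. Part (i) then shows that SBFW is consistent as the sample size and $T$ grow.

**Remark (Comparison with COCO).** The best exponent in Corollary 5 is $1/3$, attained at $a=2/3$. Retuning these schedules therefore only reaches the $O(1/\epsilon^3)$ bound of [2]. Taking $a=1/2$ and averaging gives error $O(T^{-1/2}+\rho)$. This is the rate stated in [1], with $\rho$ in place of $\sqrt\rho$.

## 5 Conclusion

With its published step sizes, SBFW can converge logarithmically slowly on a fixed problem, however its hyper-parameters are chosen. Other coupled power-law steps give a worst-case rate of $T^{-1/3}$ at best, and averaging restores $T^{-1/2}$. These results do not contradict the experiments of [1], which use a different, piecewise constant dual schedule. For nonlinear objectives and $a=1$, our bounds leave the worst-case error between the orders $1/\log T$ and $1/\sqrt{\log T}$.

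## A Proofs

### A.1 Proof Setup

#### A.1.1 Extra Definitions

Let $s_t=\tilde u_t-\tilde v_t$ and $\Pi_{i,t}=\prod_{i<l\le t}(1-\gamma_l)\le e^{\Gamma_i-\Gamma_t}$. Then

$$z_t=\Pi_{i,t}z_i+\sum_{i<l\le t}\gamma_l\Pi_{l,t}s_l,\qquad\qquad\sum_{l>i}\gamma_l\Pi_{i,l}\le1. \tag{1}$$

The first expression is a convex combination. When $\psi$ is linear, the queries depend only on $y_{t-1}$, so the possible sequences $(s_t,z_t,w_t)$ do not depend on $h_0$.

Let $\mathcal C_\rho$ be the set of points of $[0,1]^d$ within distance $\rho$ of $\mathcal C$. For $x=(u,v)\in\mathcal C_\rho\times\mathcal F$, define

$$\mathcal L(x,w)=\psi(u)+\psi(v)+\langle w,u-v\rangle+\tfrac\lambda2\|u-v\|^2,\qquad\xi(w)=\min_x\mathcal L(x,w).$$

Weak duality gives $\xi^*:=\sup\xi\le2\psi^*$. Let $q(w)=\hat u-\hat v$ at a minimizer $(\hat u,\hat v)$. Convexity of $\psi$ and first-order optimality give

$$\mathcal L(x,w)-\xi(w)\ge\tfrac\lambda2\|u-v-q(w)\|^2. \tag{2}$$

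Adding two instances of (2) yields

$$\langle q(w')-q(w),w'-w\rangle\le-\lambda\|q(w')-q(w)\|^2. \tag{3}$$

So $\xi$ is concave with $1/\lambda$-Lipschitz gradient $q$. With $x_t=(u_t,v_t)$ and $q_t=q(w_t)$, put

$$P_t=\mathcal L(x_t,w_t)-\xi(w_t),\quad D_t=\xi^*-\xi(w_t),\quad\Delta_t=P_t+D_t,\quad V_t=\tfrac12P_t+\tfrac\lambda4\|q_t\|^2.$$

Under the assumptions of Theorem 4, $x_t\in\mathcal C_\rho\times\mathcal F$ for $t\ge1$. Smoothness gives $\|q_t\|^2\le2D_t/\lambda$. Together with (2), this shows

$$\|z_t\|^2\le8V_t/\lambda\le4\Delta_t/\lambda. \tag{4}$$

#### A.1.2 Bounding the Duality Gap

**Lemma 6.** *Under the assumptions of Theorem 4, and for $\rho$ below a constant $\rho_0$, we have $\Delta_t=O(b_t)$, $\|w_t\|=O(1)$ and*

$$\Delta_{t+1}\le\Delta_t-\gamma_{t+1}V_t+O(\gamma_{t+1}^2+\gamma_{t+1}\rho). \tag{5}$$

*Proof.* Evaluate $\mathcal L$ with $v$ the center of the ball in $\mathcal C\cap\mathcal F$ and $u=v-rw/\|w\|$. This gives $\xi(w)\le\xi(0)+O(1)-r\|w\|$. Hence $\xi$ has a maximizer $w^*$ of norm $O(1)$, and $\|w_t\|=O(1+D_t)$. By concavity,

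$$D_t\le\langle q_t,w^*-w_t\rangle=O\big(\|q_t\|(1+D_t)\big).$$

Therefore $V_t\ge\kappa_0\min\{\Delta_t,1\}^2$ for a constant $\kappa_0\in(0,1]$.

Write $\gamma=\gamma_{t+1}$. Then $\eta_{t+1}=\lambda\gamma/4+O(\gamma^2)$ and $z_{t+1}=z_t+O(\gamma)$. The plug-in answer minimizes its cost $\ell$ over $\mathcal C_\rho$ up to $3\rho\|\ell\|=O(\rho(1+\Delta_t))$. Smoothness and convexity give

$$\begin{aligned}
\mathcal L(x_{t+1},w_t)&\le\mathcal L(x_t,w_t)-\gamma P_t+O(\gamma^2+\gamma\rho(1+\Delta_t)),\\
\mathcal L(x_{t+1},w_{t+1})&=\mathcal L(x_{t+1},w_t)+\tfrac{\lambda\gamma}4\|z_t\|^2+O(\gamma^2),\\
\xi(w_{t+1})&=\xi(w_t)+\tfrac{\lambda\gamma}4\langle q_t,z_t\rangle+O(\gamma^2).
\end{aligned}$$

By (2), $\|z_t\|^2-2\langle q_t,z_t\rangle\le2P_t/\lambda-\|q_t\|^2$. Since $\Delta_t=\mathcal L(x_t,w_t)+\xi^*-2\xi(w_t)$, there is a constant $M$ with

$$\Delta_{t+1}\le\Delta_t-\gamma V_t+M\gamma\big(\gamma+\rho(1+\Delta_t)\big). \tag{6}$$

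After enlarging $M$, we also have $0\le b_t-b_{t+1}\le M\gamma b_t^2$. Indeed, $1/\Gamma_t$ decreases by at most $\gamma/\Gamma_t^2$, and $\sqrt{\gamma_t}$ decreases by $O(\sqrt{\gamma_t}/t)$. The latter is $O(\gamma\sqrt{\gamma_t}/\Gamma_t)$ if $a<1$ and $O(\gamma/\Gamma_t^2)$ if $a=1$.

Choose $B_0$ such that $\kappa_0B^2/4\ge2M+MB$ for all $B\ge B_0$. Choose $t_0$ and $\rho_0$ such that $b_t\le1/B_0$ and $M\gamma_t\le\kappa_0/4$ for $t\ge t_0$. Up to any fixed time, $w_t$ and $\Delta_t$ are bounded by constants. So we can fix a constant $t_1$ with $\kappa_0(\Gamma_{t_1}-\Gamma_{t_0})/2>\Delta_{t_0}$. We then shrink $\rho_0$ so that $M\rho(1+\Delta_t)\le\kappa_0/4$ for $t\le t_1$.

On $[t_0,t_1]$, the gap falls by at least $\kappa_0\gamma/2$ per step while it exceeds 1. Thus $\Delta_{t_*}\le1$ for some $t_*$ in this interval. Set $B=1/b_{t_*}\in[B_0,\Gamma_{t_1}]$. We show by induction that $\Delta_t\le Bb_t\le1$ for $t\ge t_*$.

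- If $\Delta_t\ge Bb_t/2$, then (6) gives $\Delta_{t+1}\le Bb_t-\gamma b_t^2(\kappa_0B^2/4-2M)\le Bb_{t+1}$.
- Otherwise $\Delta_{t+1}\le Bb_t/2+2M\gamma b_t^2\le Bb_{t+1}$, because $(2M+MB)\gamma b_t^2\le(Bb_t)^2/4\le Bb_t/2$.

So $\Delta_t=O(b_t)$. This bounds $w_t$ and turns (6) into (5). □

### A.2 Proof of Theorem 1

#### A.2.1 The Distribution

We will choose centers $\theta_m\in\mathbb R^5$ and positive numbers $\delta_m,\epsilon_m$. They start from $\theta_1=(1,\dots,1)$, $\delta_1=1/2$ and $\epsilon_0=1/10$, and satisfy

$$\|\theta_{m+1}-\theta_m\|_\infty\le\delta_m/4,\qquad\delta_{m+1}\le\delta_m/40,\qquad\epsilon_m\le\epsilon_{m-1}/2. \tag{7}$$

The cubes $\theta_m+[-\delta_m,\delta_m]^5$ are then nested and shrink to a point $\theta_\infty$.

The instances are $x=(j,m,\pm)$, where $j\in[5]$ is the group and $m\ge1$ is the level. Such an instance has probability $\epsilon_{m-1}-\epsilon_m$ and score $S(x)=\theta_{m,j}\pm\delta_m$. We set $\mathbf P(Y=1\mid x)=(2+S(x))/4\in[5/8,7/8]$.

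Coordinate 0 of the confusion vector is the error, which always lies in $[1/8,7/8]$. Coordinate $j$ is the probability of being in group $j$ and being predicted positive. The objective is coordinate 0, and $\phi_j$ is coordinate $j$ minus $1/10$. Thus $\mathcal F=[0,1]\times[0,1/10]^5$.

The classifier $h\equiv1/4$ maps to the interior of $\mathcal F$. Perturbing it at an instance $x$ of group $j$ moves its confusion vector along $(-S(x)/2,e_j)$. These directions span $\mathbb R^6$, so the problem is regular.

Let $h^*$ predict positive exactly on the $+$ instances. It is feasible, with all coverages equal to $1/10$. For any $h$, we have $(h^*-h)(S-\theta_{\infty,j})\ge0$ on group $j$, so

$$\operatorname{err}(h)\ge C_0[h]-C_0[h^*]\ge\sum_{j=1}^5\tfrac12\theta_{\infty,j}\big(\tfrac1{10}-C_j[h]\big).$$

The coefficients lie in $[1/4,3/4]$, and each $C_j[h]-1/10$ is at most $\operatorname{err}(h)$. It follows that

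$$|C_j[h]-1/10|\le16\operatorname{err}(h)\qquad(j\in[5]). \tag{8}$$

If $1+y_{t,0}>0$, the classifier $g_{t+1}$ thresholds the score in group $j$ at $\tau_{t,j}=2y_{t,j}/(1+y_{t,0})$. If also $\tau_{t,j}>0$, then $\tilde v_{t+1,j}=1/10$. Summing masses gives three facts, the first two of which assume $1+y_{t,0}>0$.

- **(F1)** If $|\tau_{t,j}-\theta_{m,j}|<\delta_m$, then $|s_{t+1,j}|\le\epsilon_m$.
- **(F2)** If $\tau_{t,j}<\theta_{m+1,j}-\delta_{m+1}$, then $\tilde u_{t+1,j}\ge1/10+\epsilon_m$. If $\tau_{t,j}>\theta_{m+1,j}+\delta_{m+1}$, then $\tilde u_{t+1,j}\le1/10-\epsilon_m$.
- **(F3)** For every $t$ and $j\in[5]$, $s_{t,j}$ is within $2\epsilon_m$ of a finite set $\mathcal S_m$ determined by $\epsilon_0,\dots,\epsilon_{m-1}$.

For (F3), note that $\tilde v_{t,j}\in\{0,1/10\}$ and that $\tilde u_{t,j}$ is a subset sum of masses. Replacing the level-$m$ masses by $\epsilon_{m-1}$ and the deeper masses by zero changes this sum by at most $2\epsilon_m$.

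#### A.2.2 Choosing the Cubes

Let $\omega_t=(\log(t+2))^{-1/4}$ and $\mathcal K_m=[1/m,m]^2\times[1/m,1]$. Each time $\delta_m$ is chosen, we fix an integer $t_m\ge m$, larger than its predecessors, with

$$(2m+1)\,\omega_{t_m}\le\delta_m/4. \tag{9}$$

Suppose that $\theta_m,\delta_m,t_m$ and $\epsilon_0,\dots,\epsilon_{m-1}$ have been chosen. Take any sequence $s'_1,\dots,s'_{t_m}\in\mathcal S_m^5$, any shift $\iota$ and any $(\lambda,c,a)\in\mathcal K_m$. Starting from zero, run

$$z'_t=(1-\gamma_t)z'_{t-1}+\gamma_ts'_t,\qquad w'_t=w'_{t-1}+\eta_tz'_t .$$

Let $\mathcal Z_m\subset\mathbb R^5$ consist of all resulting points $w'_{t_m}+\chi z'_{t_m}$ with $\chi\in[0,m]$. It is a finite union of Lipschitz images of the box $\mathcal K_m\times[0,m]\subset\mathbb R^4$. Hence it is compact and has measure zero. We can therefore choose $\theta_{m+1}$ and $\delta_{m+1}$ satisfying (7) and

$$\operatorname{dist}_\infty(\theta_{m+1},\mathcal Z_m)\ge9\delta_{m+1}. \tag{10}$$

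Now fix $t_{m+1}$. Finally, take $\epsilon_m\le\epsilon_{m-1}/2$ so small that

$$5mt_{m+1}\epsilon_m\le\delta_{m+1},\qquad\log(1/\epsilon_m)\ge\max\{t_{m+1}+2,\ m/\delta_{m+1}\}. \tag{11}$$

This defines one distribution, independent of the hyper-parameters.

#### A.2.3 Analysis of a Run

A bar over a vector denotes its coordinates $1,\dots,5$.

**Lemma 7.** *Fix $(\lambda,c,a)$. There is $m_0$ such that, in every exact run and for all $t\ge m_0$, we have $1+y_{t,0}>0$, $\|z_t\|_\infty\le\omega_t$ and $\|\tau_t-\bar w_t\|_\infty\le\omega_t$.*

*Proof.* Since $\psi$ is linear, we may assume that $h_0$ is feasible. Lemma 6 and (4) give $\|w_t\|=O(1)$ and $\|z_t\|=O(1/\sqrt{\log t})$, uniformly over runs. Consequently

$$y_t-y_{t-1}=\eta_tz_t+\lambda\gamma_t(s_t-z_{t-1})=\lambda\gamma_t(s_t+o(1)).$$

The coordinate $\tilde v_{t,0}\in\{0,1\}$ is 0 if $y_{t-1,0}<1$ and 1 if $y_{t-1,0}>1$. Also $\tilde u_{t,0}\in[1/8,7/8]$. So for large $t$,

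$$|y_{t,0}-1|\le\max\{|y_{t-1,0}-1|-\lambda\gamma_t/16,\ \lambda\gamma_t\}.$$

Since $\Gamma_t\to\infty$ and $\gamma_{t-1}/\gamma_t\to1$, we get $|y_{t,0}-1|\le\lambda\gamma_t$ after a time that is uniform over runs. Thus $\|\tau_t-\bar w_t\|=O(\|z_t\|+\gamma_t)=o(\omega_t)$. □

Take $m\ge m_0$ so large that $(\lambda,c,a)\in\mathcal K_m$ and $\eta_t\le m\gamma_t$ for all $t$. Abbreviate $\epsilon=\epsilon_m$, $\delta=\delta_{m+1}$ and $t'=t_{m+1}$.

If $|s_{l,j}|\le\epsilon$ for $i<l\le t$, then (1) gives

$$|w_{t,j}-w_{i,j}-\chi_{i,t}z_{i,j}|\le m\epsilon\Gamma_t,\qquad\text{where }\chi_{i,t}=\sum_{i<l\le t}\eta_l\Pi_{i,l}\in[0,m]. \tag{12}$$

Suppose that $m\le i<t$ and $|\tau_{l,j}-\theta_{m,j}|<\delta_m$ for all $i<l<t$. Step $i+1$ changes coordinate $j$ of $w$ by at most $m\omega_i$. Applying (F1) and (12) from time $i+1$, we obtain

$$|w_{t,j}-w_{i,j}|\le2m\omega_i+m\epsilon\Gamma_t. \tag{13}$$

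**Step 1: the multipliers miss the next cube.** We claim that $\|\bar w_{t'}-\theta_{m+1}\|_\infty\ge8\delta$. Suppose not. Then $\|\bar w_{t'}-\theta_m\|_\infty<\delta_m/2$ by (7).

If $|\tau_{i,j}-\theta_{m,j}|\ge\delta_m$ for some $j$ and some $i\in[t_m,t')$, take the last such $i$ for this $j$. Lemma 7, (13), (9) and (11) give

$$\delta_m/2<(2m+1)\omega_i+m\epsilon t'\le\delta_m/4+\delta/5,$$

which is impossible. So (F1) applies to every step in $(t_m,t']$.

By (12), $\bar w_{t'}$ is then within $m\epsilon t'$ of $\bar w_{t_m}+\chi_{t_m,t'}\bar z_{t_m}$ in the sup norm. Round $\bar s_1,\dots,\bar s_{t_m}$ into $\mathcal S_m^5$ using (F3). This moves the latter point by at most $2m\epsilon(t_m+1)$, to a point of $\mathcal Z_m$. By (11), $\bar w_{t'}$ is within $\delta$ of $\mathcal Z_m$. This contradicts (10).

**Step 2: they stay on one side.** By Step 1, some coordinate $j$ satisfies $w_{t',j}\le\theta_{m+1,j}-8\delta$ or the mirror inequality. We treat the first case, as the other is symmetric. We claim that $w_{t,j}<\theta_{m+1,j}-4\delta$ for all $t\ge t'$ with $m\epsilon\Gamma_t\le\delta$.

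Otherwise, let $t$ be the first failure, and let $i\in[t',t)$ be the last time with $w_{i,j}\le\theta_{m+1,j}-8\delta$. For $i<l<t$, the threshold $\tau_{l,j}$ is within $9\delta$ of $\theta_{m+1,j}$. It is therefore at distance less than $\delta_m$ from $\theta_{m,j}$. Now (13) gives $4\delta\le2m\omega_{t'}+\delta\le5\delta/4$, a contradiction.

**Step 3: the error persists.** Let $t$ satisfy the condition in the theorem. By (11), $m\epsilon\Gamma_t\le\delta$ and $\Gamma_t-\Gamma_{t'}\ge\log(1/\epsilon)+2$. So $t>t'$ and $\Pi_{t',t}\le\epsilon/4$.

By Step 2, Lemma 7 and (F2), $\tilde u_{l,j}\ge1/10+\epsilon$ for all $t'<l\le t$. Hence

$$C_j[h_t]-1/10\ge(1-\Pi_{t',t})\epsilon-\Pi_{t',t}\ge\epsilon/2 .$$

The mirror case gives $C_j[h_t]-1/10\le-\epsilon/2$. In both cases, (8) completes the proof. □

### A.3 Proof of Corollary 2

With an exact class-probability model, [1, Theorem 3] asserts the following for some hyper-parameters with $a=1$ and some constant $c'$. For all large $T$ and every sample size $N$, with probability at least $1/2$, the output has error at most $c'(T^{-1/2}+\sqrt{\rho_N})$, where $\rho_N\to0$.

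Fix such a $T$. The instance space is countable, so the empirical distribution converges in total variation. We can thus pick samples with $N\to\infty$ along which this convergence and the asserted bound both hold.

Pass to a subsequence on which $g_1,\dots,g_T$ converge pointwise, and on which the vertices $\tilde v_1,\dots,\tilde v_T$ and the returned index are constant. All iterates then converge. The optimality conditions of both oracles are preserved in the limit, so the limit is an exact run. In that run, $\operatorname{err}(h_t)\le c'T^{-1/2}$ for some $t\in(T/2,T]$. This contradicts Theorem 1 when $T=\lfloor\exp(1/(2c\epsilon_m\log(1/\epsilon_m)))\rfloor$ and $m$ is large. □

### A.4 Proof of Theorem 3

#### A.4.1 Part (a)

Let $Y=X$ be uniform on $\{0,1\}$. The two statistics are the indicators of a false positive and of a false negative, so $\mathcal C=[0,1/2]^2$. Minimize their sum subject to coverage at most $1/2-\epsilon$. That is, take $\psi(u)=\langle(1,1),u\rangle$ and $\phi(u)=\langle(1,-1),u\rangle+\epsilon$, with

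$$\epsilon=\Big(4+\lambda+\sum_{t\le T}\eta_t\Big)^{-1}=\Theta(1/\Gamma_T).$$

Since $\epsilon\le1/4$, the set $\mathcal C\cap\mathcal F$ contains a fixed ball.

If $y_{t-1}=(0,-\alpha)$ with $0\le\alpha<1$, the unique answers are $\tilde u_t=0$ and $\tilde v_t=(0,\epsilon)$. While these are the answers, $y_t$ has this form with $\alpha\le\epsilon(\lambda+\sum_{i\le t}\eta_i)<1$. By induction, they are the answers up to time $T$. For $t>T/2$, we get $\phi(u_t)\ge\epsilon-\Pi_{0,t}=(1-o(1))\epsilon$. □

#### A.4.2 Part (b)

**The problem.** For linear $\psi$, translating both sets does not affect a run, and dilating them amounts to rescaling $\lambda$. We may therefore work in $[-2,2]^{12}$, losing a factor of 4 in the error.

Write a point as $(H,p)$, with height $H\in\mathbb R$ and $p=(p^f,p^s,p^c)\in\mathbb R^8\times\mathbb R^2\times\mathbb R$. We call these the fast, slow and clock coordinates. Set $\psi=H$ and $\phi=\|p\|_1-H$. There is a single instance, and $\sigma$ depends only on the predicted class. Each class is then a vector, and the plug-in routine selects a vector of least cost.

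Put

$$\gamma=\gamma_T,\quad\kappa^2=\frac{1-2^{a-1}}6\le\frac1{12},\quad\nu=\kappa\sqrt\gamma,\quad\mu=T^{-3},\quad t_0=\lfloor T/2-T^{(1+a)/2}\rfloor .$$

For $t_0\le t\le T$ and large $T$, we have $\gamma\le\gamma_t\le(2^a+o(1))\gamma$ and $\eta_t\le\lambda\gamma_t/3$.

Split $\mathbb R^8$ into four orthogonal planes, indexed by $j$ modulo 4. In plane $j$, choose unit vectors $f_{j,0},f_{j,1},f_{j,2}$ summing to zero. In $\mathbb R^2$, let $(n_1,n_2,n_3,n_4)=(e_1,e_2,-e_1,-e_2)$. The 31 classes are listed below. Unlisted coordinates are zero, and $\zeta$ is fixed in the next paragraph.

| Class | Vector |
|---|---|
| advance$(j,k)$, $k\in\{0,1\}$ | $p^f=f_{j,k+1}-f_{j,k}$ |
| repeat$(j)$ | $p^f=f_{j,0}-f_{j,2}$, $\ p^s=\nu n_j$ |
| exit$(j)$ | $p^f=f_{j+1,0}-f_{j,2}$ |
| wait | $H=-\mu$, $\ p^c=\zeta$ |
| start | $H=-\mu/2$, $\ p^f=f_{1,0}$ |
| 13 anchors | $(0,0)$, $(1,0)$, and $(1,e_i)$ for $i\in[11]$ |

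The anchors span a fixed full-dimensional simplex in $\mathcal C\cap\mathcal F$. So the problem is regular with absolute constants, and $\psi^*=0$. Whenever $\|y_{t-1}\|_\infty<1/2$, we have $\tilde v_t=0$, and $s_t$ is the selected class vector. The estimates below show inductively that $y_t=o(1)$ throughout.

**Waiting.** While only *wait* has been selected, $y_t$ equals $\ell_t$ times its vector, where

$$\ell_t=\lambda(1-\Pi_{0,t})+\sum_{i\le t}\eta_i(1-\Pi_{0,i}).$$

This sequence is strictly increasing and unbounded, and $\ell_T=O(T)$. The costs of *wait* and *start* are $-\mu+\ell_t(\mu^2+\zeta^2)$ and $-\mu/2+\ell_t\mu^2/2<0$. All other costs are nonnegative. Define $\zeta>0$ by

$$\zeta^2+\mu^2/2=\mu/(\ell_{t_0-1}+\ell_{t_0}).$$

Then *wait* is selected at steps $1,\dots,t_0$, and *start* at step $t_0+1$.

Afterwards, as long as no anchor is selected, the height and clock coordinates of $y_t$ are $O(T\mu)$ and $O(T\zeta)=o(1)$. The height and clock coordinates thus contribute $O(T\mu)=o(\gamma)$ to the cost of any non-anchor.

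**The automaton.** We prove by induction that the run follows these rules. After *start*, the state is $f_{1,0}$. In state $f_{j,k}$ with $k<2$, the routine selects advance$(j,k)$. In state $f_{j,2}$, it selects repeat$(j)$ or exit$(j)$. The new state is the old state plus the selected $p^f$.

Assume that the rules hold through step $t$. Let $F_i$ be the state at time $i$, with $F_{t_0}=0$. The states run through complete triangles, so their partial sums have norm at most 1.

*Fast coordinates.* Summation by parts gives

$$A_t:=\sum_{t_0<i\le t}\gamma_is_i^f=\gamma_tF_t+\sum_{t_0<i<t}(\gamma_i-\gamma_{i+1})F_i=\gamma_tF_t+O(\gamma/T),$$

because $\gamma_i-\gamma_{i+1}$ is monotone and $O(\gamma/T)$. Let $R_t=z_t^f-A_t=-\sum_{i\le t}\gamma_iz^f_{i-1}$. Then $R_t=(1-\gamma_t)R_{t-1}-\gamma_tA_{t-1}$, so

$$R_t=-\sum_{t_0<i\le t}\gamma_i\gamma_{i-1}\Pi_{i,t}F_{i-1}+O(\gamma/T)=O(\gamma^2).$$

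The last step is again summation by parts. The coefficients are a decreasing $O(\gamma^2)$ sequence times an increasing sequence in $[0,1]$, so their total variation is $O(\gamma^2)$.

Thus $z_t^f=\gamma_tF_t+O(\gamma^2)$. Since $\eta_i=\lambda\gamma_{i+1}/4+O(\gamma/T)$, we also get $w_t^f=-\lambda R_t/4+O(\gamma^2)$. Therefore

$$y_t^f=\lambda\gamma_tF_t+O(\gamma^2).$$

Put $U_t=\nu y_t^s/\lambda$. In units of $\lambda\gamma_t$, the cost of a non-anchor at step $t+1$ is

$$\langle F_t,p^f\rangle+o(1),\qquad\text{plus }\langle U_t,n_j\rangle/\gamma_t\text{ if the class is repeat}(j). \tag{14}$$

In state $f_{j,2}$, the first term equals $-1$ for exit$(j)$ and $-3/2$ for repeat$(j)$. Hence selecting repeat$(j)$ requires $\langle U_t,n_j\rangle\le\gamma_t/2+o(\gamma)$, and selecting exit$(j)$ requires $\langle U_t,n_j\rangle\ge\gamma_t/2-o(\gamma)$.

*Slow coordinates.* Put $W_t=\nu w_t^s/\lambda$. Since $\|z_t^s\|_1\le\nu$,

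$$\|U_t-W_t\|_\infty\le\kappa^2\gamma,\qquad\|W_t-W_{t-1}\|_\infty\le\kappa^2\gamma\gamma_t/3. \tag{15}$$

If repeat$(j)$ is not selected in $(i,t]$, then $\langle z_l^s,n_j\rangle\le\nu\Pi_{i,l}$ on that interval. So (1) gives

$$\langle W_t-W_i,n_j\rangle\le\kappa^2\gamma/3. \tag{16}$$

Applying (15) and (16) from the last selection of repeat$(j)$ gives

$$\langle U_t,n_j\rangle\le\gamma_{t_0}/2+\tfrac73\kappa^2\gamma+o(\gamma)\le(1-3\kappa^2)\gamma .$$

If repeat$(j)$ has never been selected, the left side is at most 0. As $n_{j+2}=-n_j$, we conclude that $\|U_t\|_\infty\le(1-3\kappa^2)\gamma_t$. In particular, $y_t^s=O(\sqrt\gamma)$.

*Closing the induction.* By (14), a class allowed by the rules has cost at most $-1+o(1)$. For a forbidden *repeat*, the first term of (14) is nonnegative, so the cost is at least $-1+3\kappa^2-o(1)$. For any other forbidden non-anchor, the cost is at least $-1/2-o(1)$. Anchors have nonnegative cost because $y_t=o(1)$. So step $t+1$ follows the rules.

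**Visits are long.** Call a maximal stretch of time in one plane a visit. At the start of a visit to plane $j$, we have $\langle W,n_j\rangle\le0$. For the first two visits, this quantity is zero. For later ones, it was at most $-\gamma/2+\kappa^2\gamma+o(\gamma)$ when plane $j-2$ was last exited, and (16) has applied since then.

When plane $j$ is exited, $\langle W,n_j\rangle\ge\gamma/2-\kappa^2\gamma-o(\gamma)\ge\gamma/3$. By (15), $\Gamma$ increases by at least $1/\kappa^2\ge12$ over each completed visit.

**The error.** Fix $t\in(T/2,T]$, during a visit to plane $j$. Let $i$ be the start of the preceding visit, or $t_0+1$ if there is none. In both cases $\Pi_{i,t}\le e^{-12}$, using $\Gamma_{\lfloor T/2\rfloor}-\Gamma_{t_0}\to\infty$ in the second.

In $(i,t]$, every third step is repeat$(j-1)$ or repeat$(j)$, with at most one exception. The other steps have no slow component. The weights $\gamma_l\Pi_{l,t}$ are $o(1)$, and consecutive weights have ratio $1+o(1)$, uniformly in $l$. So (1) gives

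$$\|z_t^s\|_1\ge\langle z_t^s,n_{j-1}+n_j\rangle\ge\nu\Big(\frac{1-e^{-12}}3-e^{-12}-o(1)\Big)\ge0.3\nu .$$

Finally, $v_t=\Pi_{0,t}v_0=o(\nu)$, so $u_t=z_t+v_t=(H,p)$ has $\|p\|_1\ge\nu/4$. Hence

$$\operatorname{err}(h_t)\ge\max\{H,\ \|p\|_1-H\}\ge\nu/8=\Omega(\sqrt{\gamma_T}).\qquad\square$$

### A.5 Proof of Theorem 4

The error is always $O(1)$, so we may assume that $\rho\le\rho_0$ and use Lemma 6. From the definition of $P_t$ and $\xi^*\le2\psi^*$,

$$\psi(u_t)+\psi(v_t)\le2\psi^*+P_t-\langle w_t,z_t\rangle. \tag{17}$$

We have $v_t\in\mathcal F$, $\|C[h_t]-u_t\|\le\rho$ and $\|w_t\|=O(1)$. The Lipschitz assumptions therefore give

$$\operatorname{err}(h_t)=O(\Delta_t+\|z_t\|+\rho). \tag{18}$$

**(i)** This follows from (18), (4) and Lemma 6.

**(ii)** Sum (5) over $T/2<t\le T$, where the step sizes add up to $\Theta(\Gamma_T)$. The $\gamma_{t+1}$-weighted average of $V_t$ is

$$O(b_T/\Gamma_T+\gamma_T+\rho)=O(b_T^2). \tag{19}$$

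By (4), the returned index has $\|z_t\|=O(b_T)$. Now apply (18).

**(iii)** Let $e_t=z_t-q_t$ and $E_t=\|e_t\|^2+\|q_t\|^2$. By (2), $E_t\le4V_t/\lambda$. We first show that $E_t$ is nearly decreasing.

The pair $(\tilde u_{t+1},\tilde v_{t+1})$ minimizes $\psi(u)+\psi(v)+\langle w_t+\lambda z_t,u-v\rangle$ over $\mathcal C\times\mathcal F$. A minimizer of $\mathcal L(\cdot,w_t)$ minimizes the same expression with $q_t$ in place of $z_t$. Adding the two optimality inequalities gives $\langle e_t,s_{t+1}-q_t\rangle\le0$. With $\gamma=\gamma_{t+1}$, it follows that

$$\langle e_t,z_{t+1}-z_t\rangle\le-\gamma\|e_t\|^2 .$$

Let $\pi=q_{t+1}-q_t=O(\gamma)$. For large $t$ we have $\eta_{t+1}\le\lambda\gamma$, so (3) gives $\langle\pi,z_{t+1}\rangle\le-\|\pi\|^2/\gamma$. Hence

$$\begin{aligned}
E_{t+1}-E_t&=2\langle e_t,z_{t+1}-z_t\rangle-4\langle e_t,\pi\rangle+2\langle z_{t+1},\pi\rangle+O(\gamma^2)\\
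&\le-2\big\|\sqrt\gamma\,e_t+\pi/\sqrt\gamma\big\|^2+O(\gamma^2)\le O(\gamma^2).
\end{aligned}$$

Summing (5) over $\sqrt T<t\le T$ shows that $V_t=O(1/\log^2T)$ for some $t$ in this range. Therefore $\|z_T\|^2\le2E_T=O(1/\log^2T+T^{-1/2})$, and (18) gives the claim.

**(iv)** Let $\bar u,\bar v$ be the $\eta_t$-weighted averages of $u_t,v_t$ over $T/2<t\le T$. Since $\eta_tz_t=w_t-w_{t-1}$ telescopes, $\|\bar u-\bar v\|=O(1/\Gamma_T)$. Also

$$\eta_t\langle w_t,z_t\rangle\ge\tfrac12\big(\|w_t\|^2-\|w_{t-1}\|^2\big).$$

Average (17), using convexity, $P_t\le2V_t$, $\eta_t=\Theta(\gamma_{t+1})$ and (19). This gives

$$\psi(\bar u)+\psi(\bar v)\le2\psi^*+O(b_T^2+1/\Gamma_T).$$

Since $\bar v\in\mathcal F$ and $\|C[\bar h_T]-\bar u\|\le\rho$, we conclude that $\operatorname{err}(\bar h_T)=O(1/\Gamma_T+\gamma_T+\rho)$. □
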